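\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf The cost of recursion in estimating the location and the size
of the mode of a probability density}

\vspace{0.8cm}
{\bf Abstract}:\ \parbox[t]{10.5cm}{\small
A recursive estimator reads each observation once and keeps $S$ bits between
observations. For each density in the interior of a H\"older ball, we determine up
to a constant factor how many observations such an estimator needs to give the
location and the size of the mode with prescribed precision and confidence. No
assumption is made on the number or the shape of the modes. The answer depends on
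the covering numbers of the sets where the density is nearly maximal, and a fixed
number of counters is as good as the whole sample exactly when these numbers are
bounded. In dimension $d$, with smoothness $\beta$ and $S\geq C\log n$, the
minimax rate is
$(\log n/n)^{\beta/(2\beta+d)}+(\log n/(nS))^{\beta/(2\beta+2d)}$.
The lower bounds come from a delayed chain rule for relative entropy, which lets
us charge the memory separately on each time scale.}
\end{center}

\vspace{0.6cm}
\noindent{\bf AMS Subj. Classification:} 62G07, 62G15, 62L12, 68W27\\
{\bf Key words:} Location and size of the mode; recursive estimation; finite
memory; confidence regions; minimax rate

\section{Introduction}

Consider a stream $X_1,X_2,\dots$ of independent observations from an unknown
density $f$ on $[0,1]^d$. We want to estimate the size $\mu=\max f$ of the mode,
and to find a location at which $f$ is close to $\mu$, without storing the
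observations. The density may have many local maxima, and its global maximum may
be degenerate or attained at many points.\\

Three kinds of estimators have been proposed. That of Parzen \cite{parzen}
maximizes a kernel density estimator and needs the whole sample. That of Tsybakov
\cite{tsybakov} is a stochastic gradient algorithm. It stores a single point, but
it needs strong shape conditions to reach the global maximum. Mokkadem, Pelletier
and Thiam \cite{mpt} take an intermediate route: they maximize the recursive
density estimator of Wolverton and Wagner \cite{ww}, and obtain joint limit
theorems and confidence regions for the location and the size of a unique
nondegenerate mode. Their semirecursive estimators need no unimodality, but a
whole function has to be kept up to date, in practice on a large grid.

This compromise raises a question that cannot be settled by studying particular
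estimators. How much must be stored to make a valid confidence statement about
the mode, and what is lost by storing less?\\

Without a storage constraint, the optimal rates are known; see Lepski
\cite{lepski} for the maximum of a signal, and Tsybakov \cite{tsybakov} and
Arias-Castro et al.\ \cite{aqz} for the location. Estimation with finite memory
is surveyed by Berg et al.\ \cite{berg}. Quan and Lin \cite{quan} give memory
lower bounds for the one-pass estimation of a whole regression function. In that
problem the answer itself is long. Here it fits in $O(\log n)$ bits, so any
obstruction must come from the way the answer is found.

The closest lower bounds concern the detection of one biased coordinate, or one
frequent symbol, among many. They are due to Shamir \cite{shamir}, Steinhardt and
Duchi \cite{sd}, Braverman et al.\ (\cite{bgmnw}, \cite{multi}), Dagan and Shamir
\cite{dagan}, Lovett and Zhang \cite{lz}, and Garg et al.\ \cite{garg}. These works
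bound the product of the sample size and the memory, and they suggest the power of
$nS$ in our minimax rate. They do not account for the fact that a counter tracking
a bias $\eta$ occupies $\log(1/\eta)$ bits. Braverman, Garg and Woodruff \cite{bgw}
proved that this logarithm is necessary for computing the majority of a sequence of
coin flips, with extensions to several coins. Our problem requires both effects
together, for streams much longer than a single counter needs and for signals of
unequal strengths.\\

We first determine, for each density and each memory size, the number of
observations required by a confidence statement that is valid over a H\"older
ball. The bounds match up to constants, including all logarithmic factors. They
show that the cost of estimating the size is governed by how well the location is
defined. We then construct one recursion, using no knowledge of the shape of $f$,
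which attains this bound under a mild regularity condition, and within a
logarithmic factor squared in all cases. At a nondegenerate mode and for
$\beta\geq2$, it has the optimal rate with a fixed number of counters. We next
deduce the minimax rate. In the worst case, the classical rate requires as many
bits, up to a constant, as there are points in the grid of a semirecursive
estimator. We end with the general lower bound from which these results follow.

\section{Assumptions and Main Results}

Fix $\beta>0$ and $L>1$, and let $|\cdot|$ be the maximum norm of $\mathbb{R}^d$.
With $r_\beta=\lceil\beta\rceil-1$, the H\"older norm of a function on $[0,1]^d$ is
$$\|g\|_\beta=\max_{|\alpha|\leq r_\beta}\|\partial^\alpha g\|_\infty+
\max_{|\alpha|=r_\beta}\sup_{x\neq y}
\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{\beta-r_\beta}},$$
where $|\alpha|$ is the order of the multi-index $\alpha$. Given a precision
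$\eps$, an error probability $\delta$ and a memory size $S$, we work in the
following framework.
\begin{description}
\item (A1) $f$ belongs to the set $\Sigma(L)$ of probability densities on $[0,1]^d$
such that $\|f\|_\beta\leq L$.
\item (A2) The procedure is a recursion with $S$ bits: $M_0$ is fixed and
\begin{equation}\label{rec}
M_t=\Phi_t(M_{t-1},X_t,U_t)\in\{0,1\}^S,
\end{equation}
where the $\Phi_t$ are measurable and the $U_t$ are independent auxiliary random
variables. Some states are terminal, and are never left. The procedure stops at
the first time $\tau$ it enters one, and its output $(\hat\theta,\hat\mu)$ is a
function of $M_\tau$.
\item (A3) For all $f\in\Sigma(L)$, $\tau$ is almost surely finite and
\begin{equation}\label{correct}
|\hat\mu-\mu|\leq\eps\quad\mbox{and}\quad f(\hat\theta)\geq\mu-\eps
\end{equation}
with probability at least $1-\delta$.
\end{description}

\begin{Rk}
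Only what is carried from one observation to the next is counted in (A2). The time
index and the computation of $\Phi_t$ are free. The case $S\asymp\log(1/\eps)$ is
that of a fixed number of counters, as in a stochastic approximation algorithm run
in finite precision. The location is judged by the height $f(\hat\theta)$ because
the maximizer need not be unique.
\end{Rk}

\subsection{Number of observations needed at a given density}

The cost of a procedure $\mathcal{A}$ at $f$ is
$$N(\mathcal{A},f)=\min\{n:\ \Pp_f(\tau\leq n)\geq2/3\}.$$
A cube of level $l\geq0$ is a closed dyadic subcube of $[0,1]^d$ with side
$2^{-l}$. Set
$$\Delta_l=2^{-l\beta},\qquad n_l=2^{l(2\beta+d)},\qquad
m=\min\{l:\ \Delta_l\leq\eps\}.$$
About $n_l$ observations are needed to estimate $f$ within $\Delta_l$ on a cube of
level $l$. The shape of $f$ enters only through the numbers
$$k_l=k_l(f)=\#\big\{\mbox{cubes $Q$ of level $l$ such that }
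\max\nolimits_Qf\geq\mu-\Delta_l\big\}.$$
Define
\begin{equation}\label{psi}
\Psi(f)=\max_{0\leq l\leq m}n_l\log\frac{k_l}{\delta}
+\frac{\log(1/\eps)\log(1/\delta)}{S}\sum_{l=0}^mn_lk_l .
\end{equation}

\begin{theo}\label{local}
Let $1\leq L_0<L$. There are positive constants $c$, $C$, $\eps_0$, depending only
on $\beta,d,L,L_0$, such that, for $\eps\leq\eps_0$, $\eps\leq\delta\leq1/20$,
$S\geq C\log(1/\eps)$, and every $f\in\Sigma(L_0)$,
$$c\,\Psi(f)\leq\inf_{\mathcal{A}}N(\mathcal{A},f)\leq C\,\Psi(f).$$
The infimum is over all procedures satisfying (A2) and (A3). The lower bound holds
for all $S\geq1$, and it remains true if the requirement on $\hat\theta$ is dropped
from \eqref{correct}.
\end{theo}

\begin{Rk}\label{free}
The proof of the lower bound by the first term of \eqref{psi} does not use the
memory constraint. This term is thus the order of the cost when the whole sample
is kept, and the second term is the cost of recursion.
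\end{Rk}

\begin{Rk}
If $\beta\leq1$, then $2^{-ld}k_l$ lies between the volumes of
$\{f\geq\mu-\Delta_l\}$ and $\{f\geq\mu-(1+L)\Delta_l\}$, so that
$$\sum_{l=0}^mn_lk_l\asymp\int_{[0,1]^d}\frac{dx}{(\mu-f(x)+\eps)^{2+2d/\beta}}.$$
Similar sums and integrals describe global optimization when one chooses where to
evaluate the function (Munos \cite{munos}, Bachoc et al.\ \cite{bachoc}). Here the
observations are not chosen, but a small memory can follow only a few places at a
time.
\end{Rk}

\begin{cor}\label{iff}
Fix $\delta\leq1/20$ and $f\in\Sigma(L_0)$, and let $S=\lceil C\log(1/\eps)\rceil$.
As $\eps\to0$, the optimal cost at $f$ stays within a constant factor of the
optimal cost with unlimited memory if and only if the sequence $(k_l(f))$ is
bounded.
\end{cor}

\subsection{One recursion for all densities}

The infimum in Theorem \ref{local} is a benchmark of the kind used by Cai et al.\
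\cite{cai}: the procedure must be valid on the whole class, but may be designed to
be fast at $f$. The next result concerns a procedure that depends only on
$\beta,d,L,\eps,\delta$ and $S$. Set $k^*=\max_{l\leq m}2^{-d(m-l)}k_l$ and
$$\Psi^+(f)=n_m\log\frac{k^*}{\delta}
+\frac{\log(1/\eps)\log(1/\delta)}{S}\sum_{l=0}^m(m-l+1)^2n_lk_l .$$

\begin{theo}\label{univ}
Let $\eps,\delta,S$ be as in Theorem \ref{local}. There is a procedure satisfying
(A2) and (A3), with $\Phi_t$ depending neither on $t$ nor on $U_t$, such that, for
all $f\in\Sigma(L)$ and $z>0$,
$$\Pp_f\big(\mbox{\eqref{correct} holds and }\tau\leq z\Psi^+(f)\big)
\geq1-\frac\delta2-\frac Cz.$$
\end{theo}

We always have $\Psi^+(f)\leq C\log^2(1/\eps)\Psi(f)$. Moreover,
$\Psi^+(f)\leq C_A\Psi(f)$ under the following condition.
\begin{description}
\item (C1) $k_l\leq A\,2^{d(m-l)}k_m$ for all $l\leq m$.
\end{description}

\begin{Rk}
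(C1) only forbids an abrupt fall of the sequence $(k_l)$. It holds if this
sequence is nondecreasing up to a constant factor. We do not know whether one
procedure can attain $\Psi(f)$ up to a constant at all the remaining densities.
\end{Rk}

Theorems \ref{local} and \ref{univ} immediately give the following result.

\begin{cor}\label{dim}
Fix $\delta\leq1/20$, and let $f\in\Sigma(L_0)$ satisfy $k_l\asymp2^{\kappa l}$ for
some $\kappa\in[0,d]$. For $S\geq C\log(1/\eps)$, the optimal cost at $f$ and the
cost of the procedure of Theorem \ref{univ} are both of order
$$\eps^{-(2\beta+d)/\beta}\big(1+\kappa\log(1/\eps)\big)
+\eps^{-(2\beta+d+\kappa)/\beta}\,\frac{\log(1/\eps)}{S}.$$
\end{cor}

With a fixed number of counters, the best precision that can be guaranteed after
$n$ observations is therefore of order $n^{-\beta/(2\beta+d+\kappa)}$. Table 1
gives some values of $\kappa$. Its first line contains the modes considered in
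\cite{mpt}. For them, recursion costs nothing if $\beta\geq2$, and it costs a power
of $n$ if validity is required over a class with $\beta<2$.

\begin{center}
{\bf Table 1}\\[2pt]
\begin{tabular}{ll}
Shape of $f$ near its maximum & $\kappa$\\ \hline
finitely many nondegenerate global modes & $d(1-\beta/2)_+$\\
$\mu-f(x)\asymp|x-\theta|^\gamma$ & $d(1-\beta/\gamma)_+$\\
$\mu-f\asymp\mathrm{dist}(\cdot,V)^2$, $V$ a compact $s$-manifold
 & $s+(d-s)(1-\beta/2)_+$\\
$f=\mu$ on a set of positive volume & $d$
\end{tabular}
\end{center}

\subsection{Minimax convergence rate}

Let now the sample size $n$ be fixed, and let the estimators be functions of the
state $M_n$ of a recursion \eqref{rec}. Denote by $\eps_\mu(n,S)$ the infimum of
the numbers $\eps$ for which some such estimator satisfies
$\Pp_f(|\hat\mu-\mu|>\eps)\leq1/20$ for all $f\in\Sigma(L)$. Define
$\eps_\theta(n,S)$ in the same way with the loss $\mu-f(\hat\theta)$.

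\begin{theo}\label{minimax}
For $n$ large enough and $S\geq C\log n$,
$$\eps_\mu(n,S)\asymp\eps_\theta(n,S)\asymp
\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+d}}
+\left(\frac{\log n}{nS}\right)^{\frac{\beta}{2\beta+2d}},$$
with constants depending only on $\beta,d,L$. One recursion attains both rates.
\end{theo}

For a fixed number of counters the rate is $n^{-\beta/(2\beta+2d)}$, as if the
dimension were doubled. The classical rate is attained if and only if $S$ is at
least of order $h_n^{-d}$, where $h_n=(\log n/n)^{1/(2\beta+d)}$ is the optimal
bandwidth.

\subsection{Detection of a weak signal with finite memory}

The following theorem holds on an arbitrary sample space. Let $P$ be a probability
measure, and let $R_1,\dots,R_K$ be disjoint sets with $0<P(R_j)\leq p_j\leq1$. Let
$P_j=(1+y_j)P$ be probability measures such that $y_j$ vanishes outside $R_j$ and
$|y_j|\leq\eta_j$. We write $\Pp$ and $\Pp_j$ when the observations are drawn from
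$P$ and $P_j$, respectively.

\begin{theo}\label{detect}
There is an absolute constant $c_0>0$ with the following property. Let
$\delta\leq1/20$ and $0<\eta_j\leq c_0/\log^2(n/\delta)$ for all $j$. Suppose that,
for a recursion \eqref{rec}, there are sets of states $A_1,\dots,A_K$ such that
$$\Pp(M_n\in A_j)\geq1/2\quad\mbox{and}\quad\Pp_j(M_n\in A_j)\leq\delta .$$
Then
$$nS\geq c_0\log(1/\delta)\sum_{j=1}^K\frac{\log(1/\eta_j)}{p_j\eta_j^2}.$$
\end{theo}

The obvious way of ruling out $P_j$ is to run a counter of about $\log(1/\eta_j)$
bits during $\log(1/\delta)/(p_j\eta_j^2)$ observations. By Theorem \ref{detect},
no hashing, rounding or sharing of counters reduces the total of bits times
observations by more than a constant factor.

The proof uses the information cost of Braverman, Garg and Woodruff \cite{bgw}.
Adding up information over time scales is also the method of Braverman and Zamir
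\cite{bz} for frequency moments. The new ingredient is Lemma \ref{delay}. It shows
that information about a block of observations is useful only if it is still in
memory one block later.

\section{Proofs}

Section \ref{s1} contains the proof of Theorem \ref{detect}, and Section \ref{s2}
deduces the lower bound of Theorem \ref{local}. Sections \ref{s3} and \ref{s4}
construct a test on a single cube and a search over all cubes. These give Theorem
\ref{univ} in Section \ref{s5}, and the upper bound of Theorem \ref{local} in
Section \ref{s6}. Corollary \ref{iff} and Theorem \ref{minimax} are proved in
Section \ref{s7}.

The constants $c,C$ may change from line to line. They are absolute in Section
\ref{s1}, and depend only on $\beta,d,L,L_0$ afterwards. Besides the inequalities
of Hoeffding and Bernstein, we use three standard facts (see \cite{blm}, Chapters 4
and 6), in which KL is the relative entropy.
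\begin{description}
\item (F1) $\E_P\log g-\log\E_{P'}g\leq\mathrm{KL}(P\|P')$ for positive bounded $g$.
\item (F2) Let $Z$ be a centered function of $\ell$ independent variables, which
changes by at most $b$ when one variable is changed. Then
$\E e^{sZ}\leq e^{s^2\ell b^2/8}$ for all real $s$.
\item (F3) If $\E_Pe^{sZ}\leq e^{s^2\sigma^2/2}$ for all real $s$, then
$(\E_{P'}Z)^2\leq2\sigma^2\mathrm{KL}(P'\|P)$.
\end{description}

\subsection{Proof of Theorem \ref{detect}}\label{s1}

We derive the theorem from the next lemma, whose proof closes the section.

\begin{lemma}\label{delay}
Let $W_1,\dots,W_B$ be independent. Let $V_0$ be a constant, let
$V_b=F_b(V_{b-1},W_b)$ take finitely many values, and set $V_{B+1}=V_B$. Let $Z_b$
be a function of $W_b$ with $\E Z_b=0$ and $|Z_b|\leq1/13$, and let $\tilde\E$ be
the expectation under the probability with density $\prod_b(1+Z_b)$. For every
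positive function $g$,
$$\E\log g(V_B)-\log\tilde\E g(V_B)\leq
8\sum_{b=1}^B\E\Big[\big(\E[Z_b\mid V_{b-1},V_{b+1}]\big)^2\Big].$$
\end{lemma}

The usual chain rule gives a bound of this form with $V_b$ in place of $V_{b+1}$.

\paragraph{Step 1. A first bound on $n$.}
Set $g_j=\delta+\mathbf{1}_{A_j}$. By assumption,
\begin{equation}\label{gj}
\E\log g_j(M_n)\geq-\tfrac12\log(1/\delta),\qquad\E_jg_j(M_n)\leq2\delta .
\end{equation}
Since $-\log(1+y)\leq-y+y^2$ for $|y|\leq1/2$, we have
$\mathrm{KL}(P\|P_j)\leq p_j\eta_j^2$. Thus (F1) gives
\begin{equation}\label{two}
np_j\eta_j^2\geq\tfrac12\log(1/\delta)-\log2\geq\tfrac14\log(1/\delta).
\end{equation}

\paragraph{Step 2. The information held in memory.}
Let the label $J_i$ be $j$ if $X_i\in R_j$, and $0$ if $X_i$ is in none of these
sets. Since $P_j(R_j)=P(R_j)$, the labels have the same law under $\Pp$ and under
each $\Pp_j$. We condition on $J_1,\dots,J_n$, and write $\E^*$ and $\E_j^*$ for
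the conditional expectations. The observations remain independent. The likelihood
ratio of $\Pp_j$ to $\Pp$ is still $\prod_{i:J_i=j}(1+y_j(X_i))$, and
$\E^*y_j(X_i)=0$.

Set $M_t=M_n$ for $t>n$. For $i\leq n$ and $t\geq i$, let
$$I_{i,t}=I(X_i;M_t\mid M_{i-1}),$$
where mutual information is computed under $\Pp$ given the labels. By the data
processing inequality, $I_{i,t}$ is nonincreasing in $t$, and
$$I(M_i;M_t)\geq I(M_{i-1},X_i;M_t)=I(M_{i-1};M_t)+I_{i,t}.$$
Summing over $i$, we obtain
\begin{equation}\label{budget}
\sum_{i\leq\min(t,n)}I_{i,t}\leq H(M_t)\leq S .
\end{equation}
Moreover, if $G\subset(s,t]$ is a set of observation times and
$X_G=(X_i)_{i\in G}$, then
\begin{equation}\label{sub}
I(X_G;M_t\mid M_s)\leq\sum_{i\in G}I_{i,t}.
\end{equation}
Indeed, the left-hand side is the sum over $i\in G$ of
$I(X_i;M_t\mid M_s,X_{G\cap(s,i)})$. Adding $M_{i-1}$ to the conditioning cannot
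decrease such a term, because $X_i$ is independent of the past. By the Markov
property, the term then equals $I_{i,t}$.

For $T$ a power of two, set
$$\Gamma_{j,T}=\sum_{i:\,J_i=j}\ \sum_{t:\,T/2<t-i\leq T}I_{i,t}.$$
Distinct pairs $(j,T)$ involve distinct pairs $(i,t)$. Hence, by \eqref{budget},
\begin{equation}\label{total}
\sum_{j=1}^K\sum_{T\leq n}\Gamma_{j,T}\leq2nS .
\end{equation}

\paragraph{Step 3. The cost of one time scale.}
Fix $j$, and drop this index from $p,\eta,y,g$. Let $T$ be a power of two such that
\begin{equation}\label{scales}
\eta^{-1/2}\leq pT\leq\eta^{-1}.
\end{equation}
For $c_0$ small, \eqref{two} shows that $2\leq T\leq n$. We claim that
\begin{equation}\label{one}
576\,p\eta^2\,\E\Gamma_{j,T}\geq\tfrac1{10}\log(1/\delta).
\end{equation}

Cut time into the blocks $((b-1)T,bT]$, $1\leq b\leq B=\lceil n/T\rceil$. Let $G_b$
be the set of times $i\leq n$ in block $b$ with $J_i=j$. Call the labels regular if
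$\#G_b\leq2pT$ for all $b$. By Bernstein's inequality, this fails with probability
at most $n\exp(-\eta^{-1/2}/3)$, which is at most $1/100$ for $c_0$ small.

Fix regular labels, and set $\Lambda_b=\prod_{i\in G_b}(1+y(X_i))$. Let $Z_b'$ be
the projection of $\Lambda_b-1$ on $[-1/26,1/26]$, and let $Z_b=Z_b'-\E^*Z_b'$.
Since $\eta^2\#G_b\leq2\eta$, we have $|\E^*\log\Lambda_b|\leq2\eta$ and
$\E^*\Lambda_b^2\leq e^{2\eta}$. Hoeffding's inequality for $\log\Lambda_b$ and the
Cauchy--Schwarz inequality give
$$\E^*|\Lambda_b-1-Z_b|\leq
2\E^*\big[|\Lambda_b-1|\mathbf{1}_{\{|\Lambda_b-1|>1/26\}}\big]\leq Ce^{-c/\eta}.$$
The densities $\prod\Lambda_b$ and $\prod(1+Z_b)$ are therefore at $L^1$ distance at
most $Cne^{-c/\eta}\leq\delta$. Writing $\tilde\E$ for the expectation under the
second one, we get
\begin{equation}\label{trunc}
\tilde\E g(M_n)\leq\E_j^*g(M_n)+\delta .
\end{equation}

Changing one observation changes $\log\Lambda_b$ by at most $3\eta$, and $Z_b$ by
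at most $6\eta$. By (F2), $\E^*e^{sZ_b}\leq\exp(9s^2pT\eta^2)$. Let $V_b=M_{bT}$,
and apply (F3) to the conditional law of $X_{G_b}$ given $(V_{b-1},V_{b+1})$. As
$X_{G_b}$ is independent of $V_{b-1}$, we obtain
$$\E^*\Big[\big(\E^*[Z_b\mid V_{b-1},V_{b+1}]\big)^2\Big]
\leq36\,pT\eta^2\,I(X_{G_b};V_{b+1}\mid V_{b-1}).$$
For $i\in G_b$ we have $i+T\leq(b+1)T$; this is where the delay is used. By
\eqref{sub} and the monotonicity of $I_{i,t}$ in $t$,
$$\sum_bI(X_{G_b};V_{b+1}\mid V_{b-1})\leq\sum_{i:\,J_i=j}I_{i,i+T}
\leq\frac2T\,\Gamma_{j,T}.$$
Apply Lemma \ref{delay}, with $W_b$ made of the pairs $(X_i,U_i)$ of block $b$.
Together with \eqref{trunc}, it shows that, for regular labels,
$$\Xi:=\E^*\log g(M_n)-\log\big(\E_j^*g(M_n)+\delta\big)
\leq576\,p\eta^2\,\Gamma_{j,T}.$$
For arbitrary labels, $\Xi\leq\log(1/\delta)$. By \eqref{gj} and Jensen's
inequality, $\E\Xi\geq\frac12\log(1/\delta)-\log3$. The left-hand side of
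\eqref{one} is thus at least $0.49\log(1/\delta)-\log3$. Since $\delta\leq1/20$,
this proves \eqref{one}.

\paragraph{Step 4. Conclusion.}
For $c_0$ small, at least $\frac12\log(1/\eta_j)$ powers of two satisfy
\eqref{scales}. Inserting \eqref{one}, for all these $T$ and all $j$, into the
expectation of \eqref{total} proves Theorem \ref{detect}.

\paragraph{Proof of Lemma \ref{delay}}
Define $g_B=g$ and $g_{b-1}(v)=\E[g_b(F_b(v,W_b))(1+Z_b)]$, so that
$g_0(V_0)=\tilde\E g(V_B)$. Set
$$x_b=\log\frac{g_b(V_b)}{g_{b-1}(V_{b-1})},\qquad
d_b=\E[e^{x_b}-1\mid\mathcal{F}_{b-1}],\qquad x_{B+1}=d_{B+1}=0,$$
where $\mathcal{F}_b=\sigma(W_1,\dots,W_b)$. Let $\phi(x)=e^x-1-x\geq0$ and
$$D=\sum_b\E|d_b|,\qquad F=\sum_b\E\phi(x_b).$$
The quantity to be bounded is $\sum_b\E x_b$, which is at most $D-F$. Since
$\E[e^{x_b}(1+Z_b)\mid\mathcal{F}_{b-1}]=1$ and $\E Z_b=0$,
\begin{equation}\label{drift}
d_b=-\E[(e^{x_b}-1)Z_b\mid\mathcal{F}_{b-1}].
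\end{equation}

Let $\chi(x)$ be the projection of $x$ on $[-1,1]$. The elementary inequalities
$\chi(x)^2\leq3\phi(x)$ and $(|x|-\frac12)_+\leq2\phi(x)$ imply that, for all real
$x,y$,
\begin{eqnarray}
\chi(x+y)^2&\leq&6\,(\phi(x)+\phi(y)),\label{el1}\\
|(e^x-1)+(e^y-1)-\chi(x+y)|&\leq&3\,(\phi(x)+\phi(y)).\label{el2}
\end{eqnarray}
In \eqref{drift}, replace $e^{x_b}-1$ by $\chi(x_b+x_{b+1})-(e^{x_{b+1}}-1)$, the
error being controlled by \eqref{el2}. The sum $x_b+x_{b+1}$ is a function of
$(V_{b-1},V_{b+1})$ alone. With $\bar Z_b=\E[Z_b\mid V_{b-1},V_{b+1}]$, the Markov
property therefore gives
$$\E[\chi(x_b+x_{b+1})Z_b\mid\mathcal{F}_{b-1}]
=\E[\chi(x_b+x_{b+1})\bar Z_b\mid V_{b-1}].$$
Since $Z_b$ is $\mathcal{F}_b$-measurable, we also have
$$\E[(e^{x_{b+1}}-1)Z_b\mid\mathcal{F}_{b-1}]=\E[d_{b+1}Z_b\mid\mathcal{F}_{b-1}].$$
It follows that
$$\E|d_b|\leq\E|\chi(x_b+x_{b+1})\bar Z_b|+\tfrac1{13}\E|d_{b+1}|
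+\tfrac3{13}\E[\phi(x_b)+\phi(x_{b+1})].$$
Set $\Theta=\sum_b\E\bar Z_b^2$. Summing over $b$, and using the Cauchy--Schwarz
inequality with \eqref{el1}, we get
$D\leq\sqrt{12F\Theta}+\frac1{13}D+\frac6{13}F$. Hence
$$D-F\leq\tfrac{13}{12}\sqrt{12F\Theta}-\tfrac12F\leq\tfrac{169}{24}\,\Theta
\leq8\Theta,$$
and the lemma is proved.

\subsection{Proof of the lower bound in Theorem \ref{local}}\label{s2}

Fix $f\in\Sigma(L_0)$ and a procedure $\mathcal{A}$, and let $n=N(\mathcal{A},f)$.
We may assume that $n\leq\Psi(f)$, so that $\log(n/\delta)\leq Cm$.

\paragraph{The alternatives.}
Choose nonnegative $C^\infty$ functions $\omega_1,\omega_2$ supported in
$(-1,1)^d$, even in each coordinate, with $\omega_1(0)=1$, $\omega_2(0)=0$ and
$\int\omega_1=\int\omega_2$. Let $m/3\leq l\leq m$. In each of the cubes counted by
$k_l$, pick a point $x$ with $f(x)\geq\mu-\Delta_l$. With $h=A_12^{-l}$, attach to
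this cube the region $R=\{z\in[0,1]^d:|z-x|<h\}$ and the function
$$\psi(z)=(1+2^{\beta+1})\,\Delta_l\,(\omega_1-\zeta\omega_2)
\left(\frac{z-x}{h}\right),$$
where $\zeta$ is such that $\int_{[0,1]^d}\psi=0$. When $h\leq1/2$, the region
contains a whole orthant of the ball of radius $h$ around $x$. Then $\zeta\leq2^d$
and $\|\psi\|_\beta\leq CA_1^{-\beta}$. We fix $A_1$ so that this bound is at most
$L-L_0$.

Since $\mu\geq1$, for $\eps_0$ small we have $h\leq1/2$, $f\geq1/2$ on $R$, and
$|\psi|\leq1/4$. Thus $f+\psi\in\Sigma(L)$. As $\eps<2^\beta\Delta_l$, the maximum
of $f+\psi$ exceeds $\mu+2\eps$. This alternative has the form required in Theorem
\ref{detect}, with $y=\psi/f$ and
$$p=C2^{-ld},\qquad\eta=C\Delta_l,\qquad
\frac1{p\eta^2}\asymp n_l,\qquad\log\frac1\eta\asymp\log\frac1\eps .$$
The conditions $p\leq1$ and $\eta\leq c_0/\log^2(n/\delta)$ hold for $\eps_0$ small.

Let $A$ be the set of terminal states whose output satisfies
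$|\hat\mu-\mu|\leq\eps$. The event $\{M_n\in A\}$ has probability at least
$2/3-\delta\geq1/2$ under $f$, and at most $\delta$ under every alternative.
Note finally that a region of level $l$ meets at most $C$ regions of any given
level $l'\leq l$.

\paragraph{The first term.}
Fix $l$, and select $K\geq ck_l$ disjoint regions of level $l$. The likelihood
ratios of the corresponding alternatives, based on $n$ observations, are
uncorrelated under $f$. Their average therefore has variance at most
$e^{np\eta^2}/K$. By the Cauchy--Schwarz inequality applied to $\{M_n\in A\}$, this
variance is at least $(1/2-\delta)^2\geq1/5$. Thus $np\eta^2\geq\log(K/5)$.
Together with \eqref{two}, this gives
\begin{equation}\label{low1}
n\geq c\,n_l\log(k_l/\delta),\qquad m/3\leq l\leq m .
\end{equation}

\paragraph{The second term.}
Go through all the regions in order of decreasing level, and select each one that
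is disjoint from those already selected. Give weight $n_l$ to a region of level
$l$. Every region meets a selected region of at least the same level. The regions
of level at most $l$ meeting a given region of level $l$ have total weight at most
$C\sum_{l'\leq l}n_{l'}\leq Cn_l$. The selected regions thus carry a fixed fraction
of the total weight, and Theorem \ref{detect} yields
\begin{equation}\label{low2}
nS\geq c\log(1/\eps)\log(1/\delta)\sum_{m/3\leq l\leq m}n_lk_l .
\end{equation}

Since $k_l\leq2^{ld}$, the levels $l<m/3$ contribute at most
$Cm\,n_m^{2/3}\log(1/\delta)$ to $\Psi(f)$. This is at most $Cn$, by \eqref{low1}
with $l=m$. Hence $n\geq c\Psi(f)$.

\subsection{Estimation and testing on a single cube}\label{s3}

For a cube $Q$ of level $l$, let $\Pi_Qf$ be the projection of $f$, in $L^2(Q)$, on
the polynomials of degree at most $r_\beta$. By Taylor's formula, there is a
constant $B_0\geq L$ such that
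$$\sup_Q|f-\Pi_Qf|\leq e_l:=B_0\Delta_l\qquad\mbox{for all }f\in\Sigma(L).$$
Set $A_2=34\cdot2^\beta$, fix an integer $q$ with $2^{q\beta}\geq A_2B_0$, and let
$\bar m=m+q$. Let $\bar k_l$ be the number of cubes $Q$ of level $l$ with
$\max_Qf\geq\mu-A_2e_l$. With the convention $k_l=1$ for $l<0$, we have
\begin{equation}\label{shift}
A_2e_{\bar m}\leq\eps,\qquad\bar k_l\leq2^{dq}k_{l-q}.
\end{equation}

\begin{lemma}\label{round}
Let $Q$ have level $l$, and let $0<\rho\leq1\leq v$. From
$\lceil Cn_lv/\rho^2\rceil$ consecutive observations, a recursion with
$C(1+l+\log(v/\rho))$ bits computes a polynomial $\hat p$ such that
$$\Pp_f\Big(\sup_Q|\hat p-\Pi_Qf|>\rho e_l\Big)\leq e^{-v}
\qquad\mbox{for all }f\in\Sigma(L).$$
\end{lemma}

\paragraph{Proof of Lemma \ref{round}}
Let $(\varphi_\alpha)$ be an orthonormal basis of the polynomials of degree at most
$r_\beta$ on $[0,1]^d$, transported affinely to $Q$. The coefficients of $\Pi_Qf$ in
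this basis are $2^{ld}\E_f[(\varphi_\alpha\mathbf{1}_Q)(X_1)]$. It suffices to
estimate each of them within $c\rho e_l$.

Round the values of $\varphi_\alpha$ to integer multiples of $c\rho e_l/(2L)$. This
changes each coefficient by at most $c\rho e_l/2$. The empirical sums and the
number of observations read can then be stored as integers of the announced length.
The summands, multiplied by $2^{ld}$, have absolute value and variance at most
$C2^{ld}$. By Bernstein's inequality, an average of $N$ of them deviates from its
mean by more than $c\rho e_l/2$ with probability at most $2\exp(-c'N\rho^2/n_l)$.
A union bound over $\alpha$ proves the lemma.\\

We call this computation a $(\rho,v)$-round on $Q$, and $Y=\max_Q\hat p$ its value.
All the rounds below have $l\leq\bar m$ and $v/\rho^2\leq Cm$, so each uses $O(m)$
bits. With probability at least $1-e^{-v}$, a $(1,v)$-round satisfies
$\sup_Q|\hat p-f|\leq2e_l$, and hence $|Y-\max_Qf|\leq2e_l$.

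The next test accepts a low cube only with a very small probability, and yet it is
rarely long unless it accepts. Slowly decreasing thresholds were used for a similar
purpose by Grossman and Moshkovitz \cite{gm}; see also Assadi and Wang \cite{aw}.

\begin{lemma}\label{leaf}
Let $Q$ have level $i$, let $\lambda\in\mathbb{R}$, and let $1\leq u\leq u'$. There
is a test, made of successive rounds and using at most $Cn_iu'$ observations, such
that:
\begin{description}
\item i) if $\max_Qf\geq\lambda$, it rejects $Q$ with probability at most $e^{-u}$;
\item ii) if $\max_Qf<\lambda-6e_i$, it accepts $Q$ with probability at most
$e^{-u'}$;
\item iii) for every $f\in\Sigma(L)$, its expected length is at most
$Cn_i(u+\pi u')$, where $\pi$ is its acceptance probability.
\end{description}
\end{lemma}

\paragraph{Proof of Lemma \ref{leaf}}
Let $\bar r$ be the least positive integer with $8^{\bar r}u\geq u'$. Round $r$ has
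parameters $(\rho_r,v_r)=(2^{-r},2^ru)$ if $1\leq r<\bar r$, and $(1,8^{\bar r}u)$ if
$r=\bar r$. In both cases its length is at most $Cn_i8^ru$, which gives the bound
on the total length. Set
$$t_1=\lambda-e_i,\qquad t_{r+1}=t_r-2\rho_re_i .$$
Round $r$ is passed if its value is at least $t_r-\rho_re_i$. The test rejects at
the first round that is not passed, and accepts if all are passed.

Let $y=\max_Q\Pi_Qf$. If $y\geq t_r$, round $r$ is failed with probability at most
$e^{-v_r}$. If $y<t_{r+1}$, it is passed with probability at most $e^{-v_r}$. Part
i) follows since $\sum_re^{-v_r}\leq e^{-u}$, and Part ii) since
$t_{\bar r+1}\geq\lambda-5e_i$.

For Part iii), let $r^*$ be the first $r\leq\bar r$ with $y\geq t_r$, and let
$r^*=\bar r+1$ if there is none. If $3\leq r\leq\min(r^*,\bar r)$, then $y<t_{r-1}$.
Round $r-2$ is then passed, and round $r$ reached, with probability at most
$\exp(-2^{r-2}u)$. The rounds $r\leq r^*$ thus have expected total length at most
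$Cn_iu$. If round $r^*$ exists and is reached, the test accepts with conditional
probability at least $1-e^{-u}\geq1/2$. Later rounds are therefore used with
probability at most $2\pi$, which proves iii).

\subsection{A search with bounded memory}\label{s4}

Divide the memory into a common part of $O(m)$ bits and
$w=\lfloor S/(C_1m)\rfloor\geq1$ slots of $O(m)$ bits. Each slot examines one cube
at a time, and all slots read the same stream. Set
$$u_l=\log(1/\delta)+(\bar m-l)+C_2,\qquad0\leq l\leq\bar m,$$
where $C_2\geq2\beta+2d+1$ is a constant to be fixed in Section \ref{s5}.

The search of depth $i\leq\bar m$ and threshold $\lambda$ starts with the unit cube
waiting, and examines cubes as follows.
\begin{itemize}
\item A cube of level $l<i$ undergoes one $(1,u_l)$-round. If $Y\geq\lambda-2e_l$,
its $2^d$ children start waiting. Otherwise it is dropped.
\item The $j$-th cube of level $i$ to be examined undergoes the test of Lemma
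\ref{leaf}, with $u=u_i$ and $u'=u'_j:=u_i+2\log(j+1)$. If it is accepted, the
search ends and returns this cube. Otherwise it is dropped.
\end{itemize}
The search returns nothing if it runs out of cubes.

The waiting cubes may be too numerous to be listed, so the order of examination
matters. When the examination of $Q$ ends, the freed slot takes a waiting cube of
the largest level among the children of $Q$ and of the ancestors of $Q$, if there
is one. Free slots then take waiting cubes, in any fixed order, as long as there
are some. Examinations that end at the same time are processed one after another.
This is a version of the busy-leaves rule of Blumofe and Leiserson \cite{bl}.

\begin{lemma}\label{search}
\begin{description}
\item i) The search ends, and it can be run with $S$ bits.
\item ii) With probability at least $1-3e^{-u_i}$, it is correct: either it returns
a cube $Q$ with $\max_Qf\geq\lambda-6e_i$, or it returns nothing and $\mu<\lambda$.
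\item iii) If $\lambda\geq\mu-24\cdot2^\beta e_i$, its expected length is at most
$$\frac Cw\sum_{l\leq i}u_ln_l\bar k_l
+Cn_i\big(\log(k^*/\delta)+\bar m-i\big).$$
\end{description}
\end{lemma}

\paragraph{Proof of Lemma \ref{search}}
i) No cube is examined twice, so the search ends. We claim that the parent of every
waiting cube is an ancestor of a cube under examination. Suppose that the
examination of $Q$ ends. The claim can be affected only for the waiting cubes whose
parent is $Q$ or an ancestor of $Q$. If there are any, the slot takes one of them
of the largest level, and all these parents are ancestors of that cube. The claim
is thus preserved.

It is therefore enough to store, in each slot, the address of its cube, the state
of its current test, and $2^d$ bits for each ancestor to mark its waiting children.
This takes $O(m)$ bits. The counter $j\leq2^{d\bar m}$ is kept in the common part.

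ii) Examinations start at stopping times. Given the past at its start, each one
reads independent observations with density $f$, so Lemmas \ref{round} and
\ref{leaf} apply conditionally. We shall not need any independence between slots.
For the analysis, examinations interrupted by the end of the search are imagined to
be completed.

If $\mu\geq\lambda$ and nothing is returned, then some cube has been dropped from a
fixed nested chain of cubes containing a maximizer of $f$. This has probability at
most $\sum_{l\leq i}e^{-u_l}\leq2e^{-u_i}$. A cube with $\max_Qf<\lambda-6e_i$ is
returned with probability at most $\sum_je^{-u_j'}\leq e^{-u_i}$.

iii) Let $\nu_l$ be the expected number of cubes of level $l$ that are examined. A
cube of level $l<i$ that is not counted by $\bar k_l$ satisfies
$\max_Qf<\lambda-4e_l$, so it is split with probability at most $e^{-u_l}$. Hence
$\nu_0=1$ and
$$\nu_{l+1}\leq2^d(\bar k_l+e^{-u_l}\nu_l)
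\leq2^d\bar k_l+2^{-(2\beta+d+1)}\nu_l .$$
It follows that $n_l\nu_l\leq C\sum_{l'\leq l}2^{l'-l}n_{l'}\bar k_{l'}$. The
sequence $(u_l)$ decreases, and $\bar k_l\leq C2^{d(\bar m-l)}k^*$ by
\eqref{shift}. We thus obtain
\begin{equation}\label{nu}
\sum_{l\leq i}u_ln_l\nu_l\leq C\sum_{l\leq i}u_ln_l\bar k_l,\qquad
\nu_i\leq C2^{d(\bar m-i)}k^* .
\end{equation}

Let $J$ be the number of tests started at level $i$. A test that accepts, or would
accept if completed, is running at the last observation of the search. There are
thus at most $w$ such tests. By Lemma \ref{leaf} iii), the sum $W$ of the lengths of
all examinations satisfies
\begin{eqnarray*}
\E W&\leq&C\sum_{l\leq i}u_ln_l\nu_l
+Cn_i\,\E\sum_{j\leq J}u_j'\mathbf{1}_{\{\mathrm{test}\ j\ \mathrm{accepts}\}}\\
&\leq&C\sum_{l\leq i}u_ln_l\nu_l+Cwn_i\,\E u_J' .
\end{eqnarray*}

We conclude with the scheduling argument of Graham \cite{graham}. All slots are busy
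during at most $W/w$ observations. At any other time no cube is waiting, so that the
cube whose examination ends the search, or one of its ancestors, is being examined.
The number of such times is at most
$C\sum_{l<i}n_lu_l+Cn_iu_J'\leq Cn_iu_J'$. Finally,
$\E u_J'\leq u_i+2\log(1+\nu_i)$ by Jensen's inequality. Part iii) now follows from
\eqref{nu}.

\subsection{Proof of Theorem \ref{univ}}\label{s5}

Write $e=e_{\bar m}$. The procedure keeps an interval $[a,a+D]$, initially $[0,L]$.
As long as $D\geq24e$, it performs the following step.
\begin{quote}
Let $i$ be the least level with $24e_i\leq D$. Run the search of depth $i$ and
threshold $a+D/2$. If a cube is returned, replace $a$ by $a+D/4$. In either case,
replace $D$ by $3D/4$.
\end{quote}
It then runs the search of depth $\bar m$ and threshold $a$, followed by a
$(1,u_{\bar m})$-round on the returned cube $Q$. The output is a maximizer
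$\hat\theta$ of $\hat p$ on $Q$, and $\hat\mu=\hat p(\hat\theta)$. If the last search
returns nothing, the output is arbitrary.

There are $O(m)$ steps, and the interval is determined by their binary answers.
The procedure therefore fits in $S$ bits. Each depth is used at most $C$ times. By
Lemma \ref{search} ii), we can fix $C_2$ so that, with probability at least
$1-\delta/2$, all searches are correct and the final round satisfies
$\sup_Q|\hat p-f|\leq2e$.

As long as the searches are correct, the interval contains $\mu$. Indeed, if a cube
is returned, then $\mu\geq a+D/2-6e_i\geq a+D/4$; if not, then $\mu<a+D/2$. At the
end, $\mu-24e\leq a\leq\mu$, so that a correct last search returns a cube with
$\max_Qf\geq\mu-30e$. On the above event, we get $|\hat\mu-\mu|\leq32e$ and
$f(\hat\theta)\geq\mu-34e$. By \eqref{shift}, this implies \eqref{correct}.

Since $e_0\geq L$, each step has $i\geq1$, and thus $D<24\cdot2^\beta e_i$. Lemma
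\ref{search} iii) therefore applies to every search whose predecessors were all
correct. The expected total length of these searches and of the final round is at
most
$$\frac Cw\sum_{l\leq\bar m}(\bar m-l+1)\,u_ln_l\bar k_l
+C\sum_{i\leq\bar m}n_i\big(\log(k^*/\delta)+\bar m-i\big).$$
We have $1/w\leq C\log(1/\eps)/S$ and $u_l\leq C(\bar m-l+1)\log(1/\delta)$. In view
of \eqref{shift}, the last display is at most $C\Psi^+(f)$. Markov's inequality
concludes the proof.

\subsection{Proof of the upper bound in Theorem \ref{local}}\label{s6}

Fix $f_0\in\Sigma(L_0)$, with maximum $\mu_0$. In this section $\bar k_l$ refers to
$f_0$. Set $e=e_{\bar m}$, $\lambda=\mu_0+5e$ and $u=\log(6/\delta)$.

Starting from the unit cube, split a cube $Q$ of level $l<\bar m$ whenever
$\max_Qf_0\geq\mu_0-4e_l$. This produces a partition whose number $b_l$ of cubes of
level $l\geq1$ is at most $2^d\bar k_{l-1}$. Every cube of level $l$ in the partition
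satisfies
\begin{equation}\label{gap}
\max\nolimits_Qf_0<\lambda-4e_l .
\end{equation}

The $w$ slots go through the partition in a fixed order, each free slot taking the
next cube. A cube of level $l$ undergoes $(1,v)$-rounds with $v=u,2u,4u,\dots$ until
one of them has $Y<\lambda-2e_l$; the cube is then cleared. The attempt is abandoned
if a round with $v\geq u+2d\bar m$ does not clear its cube. Once all cubes are
cleared, a $(1,u)$-round is run on a fixed cube of level $\bar m$ containing a
maximizer of $f_0$. If $Y\geq\mu_0-2e$, the output is $\hat\mu=Y$ and a maximizer
$\hat\theta$ of $\hat p$ on this cube. Otherwise the attempt is abandoned. After an
abandoned attempt, the procedure of Theorem \ref{univ} is run. This defines a
recursion with $S$ bits.

\paragraph{Validity.}
Let $f\in\Sigma(L)$. If $\mu\geq\lambda$, a given cube of the partition containing
a maximizer of $f$ is cleared with probability at most $2\exp(-u)$. If
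$\mu<\lambda$ and the last round satisfies $|\hat p-f|\leq2e$ on its cube, then any
output of the attempt satisfies $|\hat\mu-\mu|\leq7e$ and
$f(\hat\theta)\geq\mu-9e$. The attempt thus gives a wrong output with probability at
most $2\exp(-u)\leq\delta/2$. The procedure of Theorem \ref{univ} adds at most
$\delta/2$, so (A3) holds.

\paragraph{Cost at $f_0$.}
By \eqref{gap}, a $(1,v)$-round clears its cube with probability at least
$1-\exp(-v)$. The sum $W$ of the lengths of the examinations therefore satisfies
$\E W\leq Cu\sum_ln_lb_l$.

By a union bound, the following holds with probability at least $1-3\exp(-u)$. Each
cube of level $l$ is cleared no later than its first round with
$v\geq u+\log b_l+\bar m-l$, and the last round has $Y\geq\mu_0-2e$. The attempt is
then not abandoned. By \eqref{shift}, its longest examination has length at most
$$C\max_{l:\,b_l\geq1}n_l(u+\log b_l+\bar m-l)
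\leq C\max_{l\leq m}n_l\log(k_l/\delta).$$
All slots are busy until the last cube of the partition is started. So $\tau$ is at
most $W/w$, plus the length of the longest examination, plus $Cn_mu$. By Markov's
inequality, $W\leq4\E W$ with probability at least $3/4$. Hence
$\tau\leq C\Psi(f_0)$ with probability at least $3/4-\delta/2\geq2/3$, which
completes the proof of Theorem \ref{local}.

\subsection{Proof of Corollary \ref{iff} and of Theorem \ref{minimax}}\label{s7}

\paragraph{Proof of Corollary \ref{iff}}
By Theorem \ref{local} and Remark \ref{free}, the two costs are of order
$\sum_{l\leq m}n_lk_l$ and $\max_{l\leq m}n_l\log(2k_l)$. If $(k_l)$ is bounded,
both are of order $n_m$. If not, consider the indices $m$ at which $k_m$ exceeds all
earlier terms. Along them, the ratio of the costs is at least $ck_m/\log(2k_m)$,
which tends to infinity.

\paragraph{Proof of Theorem \ref{minimax}}
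Take $\delta=1/20$, and set
$$\bar\Psi(\eps)=\log(1/\eps)\Big(\eps^{-(2\beta+d)/\beta}
+S^{-1}\eps^{-(2\beta+2d)/\beta}\Big).$$
Since $k_l\leq2^{ld}$, we have $\Psi^+(f)\leq C\bar\Psi(\eps)$ for all
$f\in\Sigma(L)$. By Theorem \ref{univ}, if $n\geq C'\bar\Psi(\eps)$, the procedure
has stopped by time $n$ and satisfies \eqref{correct}, with probability at least
$19/20$. This condition on $n$ holds when $\eps$ is a large enough multiple of the
announced rate. The upper bounds follow.

Conversely, suppose that a precision $\eps\leq\eps_0$ is attained. We show that
$n\geq c\bar\Psi(\eps)$, which gives the lower bounds by inversion. For the size,
the argument of Section \ref{s2} applies to the uniform density, with $L_0=1$ and
$k_l=2^{ld}$.

For the location, we may assume that $n\leq\bar\Psi(\eps)$. Take for $P$ the uniform
law, and use $K\geq c2^{md}$ alternatives of level $m$ from Section \ref{s2}, with
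disjoint regions $R_j$. Outside $R_j$, the $j$-th alternative is more than $\eps$
below its maximum, so that $\Pp_j(\hat\theta\notin R_j)\leq1/20$. On the other hand,
$\Pp(\hat\theta\notin R_j)\geq1/2$ for all $j$ except at most one. Theorem
\ref{detect} gives $nS\geq c\,m\,n_m2^{md}$.

Finally, choose $j$ with $\Pp(\hat\theta\in R_j)\leq1/K$. By the data processing
inequality,
$$np\eta^2\geq n\,\mathrm{KL}(P_j\|P)\geq\tfrac{19}{20}\log K-\log2,$$
so that $n\geq c\,m\,n_m$. These two bounds give $n\geq c\bar\Psi(\eps)$, and the
proof is complete.

\begin{thebibliography}{99}
\bibitem{aqz} Arias-Castro, E., Qiao, W. and Zheng, L. (2021), Estimation of the
global mode of a density: minimaxity, adaptation, and computational complexity.
arXiv:2104.07870.
\bibitem{aw} Assadi, S. and Wang, C. (2020), Exploration with limited memory:
streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
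\textit{Proc. STOC}. arXiv:2004.04666.
\bibitem{bachoc} Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021),
Instance-dependent bounds for zeroth-order Lipschitz optimization with error
certificates. \textit{Adv. Neural Inf. Process. Syst.} \textbf{34}.
\bibitem{berg} Berg, T., Ordentlich, O. and Shayevitz, O. (2024), Statistical
inference with limited memory: a survey. arXiv:2312.15225.
\bibitem{bl} Blumofe, R.D. and Leiserson, C.E. (1999), Scheduling multithreaded
computations by work stealing. \textit{J. ACM} \textbf{46}, pp. 720-748.
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013), Concentration
inequalities. Oxford University Press.
\bibitem{bgmnw} Braverman, M., Garg, A., Ma, T., Nguyen, H.L. and Woodruff, D.P.
(2016), Communication lower bounds for statistical estimation problems via a
distributed data processing inequality. \textit{Proc. STOC}.
\bibitem{multi} Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D.P. and
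Zhang, J. (2024), A new information complexity measure for multi-pass streaming
with applications. \textit{Proc. STOC}. arXiv:2403.20283.
\bibitem{bgw} Braverman, M., Garg, S. and Woodruff, D.P. (2020), The coin problem
with applications to data streams. \textit{Proc. FOCS}.
\bibitem{bz} Braverman, M. and Zamir, O. (2025), Optimality of frequency moment
estimation. \textit{Proc. STOC}.
\bibitem{cai} Cai, T.T., Low, M.G. and Xia, Y. (2013), Adaptive confidence intervals
for regression functions under shape constraints. \textit{Ann. Statist.}
\textbf{41}, pp. 722-750.
\bibitem{dagan} Dagan, Y. and Shamir, O. (2018), Detecting correlations with little
memory and communication. \textit{Proc. COLT}.
\bibitem{garg} Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026), A unified
approach to memory-sample tradeoffs for detecting planted structures.
arXiv:2603.00770.
\bibitem{graham} Graham, R.L. (1966), Bounds for certain multiprocessing anomalies.
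\textit{Bell System Tech. J.} \textbf{45}, pp. 1563-1581.
\bibitem{gm} Grossman, O. and Moshkovitz, D. (2016), Amplification and
derandomization without slowdown. \textit{Proc. FOCS}. arXiv:1509.08123.
\bibitem{lepski} Lepski, O.V. (1993), Estimation of the maximum of a nonparametric
signal to within a constant. \textit{Theory Probab. Appl.} \textbf{38}.
\bibitem{lz} Lovett, S. and Zhang, J. (2023), Streaming lower bounds and asymmetric
set-disjointness. \textit{Proc. FOCS}. arXiv:2301.05658.
\bibitem{mpt} Mokkadem, A., Pelletier, M. and Thiam, B. (2008), Joint behaviour of
semirecursive kernel estimators of the location and of the size of the mode of a
probability density function. arXiv:0801.2070.
\bibitem{munos} Munos, R. (2011), Optimistic optimization of a deterministic
function without the knowledge of its smoothness.
\textit{Adv. Neural Inf. Process. Syst.} \textbf{24}.
\bibitem{parzen} Parzen, E. (1962), On estimation of a probability density function
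and mode. \textit{Ann. Math. Statist.} \textbf{33}, pp. 1065-1076.
\bibitem{quan} Quan, M. and Lin, Z. (2022), Optimal one-pass nonparametric
estimation under memory constraint. arXiv:2208.08668.
\bibitem{shamir} Shamir, O. (2014), Fundamental limits of online and distributed
algorithms for statistical learning and estimation.
\textit{Adv. Neural Inf. Process. Syst.} \textbf{27}.
\bibitem{sd} Steinhardt, J. and Duchi, J. (2015), Minimax rates for memory-bounded
sparse linear regression. \textit{Proc. COLT}.
\bibitem{tsybakov} Tsybakov, A.B. (1990), Recurrent estimation of the mode of a
multidimensional distribution. \textit{Problems Inform. Transmission} \textbf{26},
pp. 31-37.
\bibitem{ww} Wolverton, C.T. and Wagner, T.J. (1969), Asymptotically optimal
discriminant functions for pattern classification.
\textit{IEEE Trans. Inform. Theory} \textbf{15}, pp. 258-265.
\end{thebibliography}
\end{document}
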